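# Monadic Datalog Containment on Trees with the Descendant-Axis but Without Local Axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frochaux and Schweikardt (AMW 2016) proved that query containment for monadic datalog on finite labeled trees is 2EXPTIME-hard when queries may use both the *child*- and the *descendant*-axis. We determine how much of this lower bound survives on unordered trees when the child-axis is removed, and the descendant-axis is accompanied only by binary relations that are quantifier-free definable from it. There are sixteen such relations. Eight of them, among them inequality and the negated descendant relation, each make the problem EXPSPACE-complete, the alphabet being part of the input. The same holds for the axes *descendant* and *following* on ordered trees. With only the other eight relations, and in particular with the descendant-axis alone, the problem is PSPACE-complete. Both upper bounds hold even with respect to a tree automaton.

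## 1 Introduction

A basic task in the static analysis of queries is to decide whether every answer to one query is also an answer to another. For monadic datalog on arbitrary finite structures, this *query containment problem* (QCP) is 2EXPTIME-complete [7, 1].

On finite labeled trees, the complexity depends on the available axes. Gottlob and Koch [12] proved EXPTIME-hardness on ordered trees. Frochaux, Grohe, and Schweikardt [10] obtained EXPTIME-completeness for the *local* axes, i.e., for *child* on unordered trees and for *firstchild*, *nextsibling*, and *child* on ordered trees. They also gave a 2EXPTIME algorithm for the case that *descendant* is added. Frochaux and Schweikardt [11] matched this bound, already for *child* and *descendant* on unordered trees. They adapted a reduction by Björklund, Martens, and Schwentick [2] for the validity of conjunctive queries with respect to a tree automaton.

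Every schema considered in [10, 11] contains a local axis. The reduction of [11] needs *descendant* in just one place, but it needs *child* throughout, above all for chains of atoms that measure exact distances. We ask how far the lower bound can be improved towards doing without local axes. To this end we consider *order axes*: the binary relations that are quantifier-free definable from equality, *descendant* and, on ordered trees, the document order. Our results are as follows.

1. The QCP is **EXPSPACE-hard** for *descendant* and inequality, with the alphabet as part of the input. Inequality may be replaced by any of seven other order axes on unordered trees, or by *following* on ordered trees.
2. This is optimal. With all order axes together, and no local axis, the QCP belongs to **EXPSPACE**.
3. With *descendant* alone, or together with the remaining order axes on unordered trees, the QCP is **PSPACE-complete**.

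Both upper bounds hold with respect to a tree automaton. Hence the 2EXPTIME lower bounds of [11] and [2] provably fail once *child* is omitted. Order axes cannot restore them unless EXPSPACE = 2EXPTIME.

For the lower bound we build trees of exponential height in which, although no distance can be measured, a single rule of polynomial size links every position to its own binary address. For the upper bounds we shorten the paths of a counterexample. The difficulty there is that recursive rules pass information up and down a path many times, so that shortening may make a derivation circular.

We know of no earlier upper bound below 2EXPTIME for recursive programs over these schemas. Containment under restricted sets of axes has been classified for single conjunctive queries [3] and studied extensively for tree patterns [8]. From Gottlob, Koch, and Schulz [13] we borrow acyclic rewritings, the use of arc-consistency and minimal valuations for the descendant-axis, and the idea of gadgets in which at most one variable takes its topmost position. Top-down greedy matching over a transitive relation also appears in [9]. Bounding the height by information that changes monotonically along a path is familiar from two-variable logic [5].

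Section 2 introduces the notation. Sections 3, 4, and 5 prove the three results, and Section 6 summarises them. Some lemmas are proved in the appendix.

## 2 Trees, Order Axes, and Monadic Datalog

**Trees.** Trees are finite and rooted, and every node has exactly one label from a finite alphabet $\Sigma$. We use the unary predicates $\mathbf{label}_\alpha$, $\mathbf{root}$, and $\mathbf{leaf}$. We write $x<y$ for $\mathbf{desc}(x,y)$, i.e., $x$ is a proper ancestor of $y$, and $x\parallel y$ if neither $x\le y$ nor $y\le x$. On ordered trees, $x\prec y$ (*following*) means that $x\parallel y$ and $x$ is to the left of $y$. In a *ranked* tree, each label prescribes the number of children, which is given in unary.

**Order axes.** Two nodes of an unordered tree are in exactly one of the *basic relations* $=,<,>,\parallel$. On ordered trees, $\parallel$ is split into $\prec$ and $\succ$. An *order axis* is a union of basic relations. We divide the sixteen order axes on unordered trees into two groups.

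- The *plain* axes are $\emptyset$, $=$, $<$, $>$, $\le$, $\ge$, comparability $(\le\cup\ge)$, and the full relation.
- The *separating* axes are $\ne$, strict comparability $(<\cup>)$, and the six axes that contain $\parallel$ but not both $<$ and $>$. The latter include $\parallel$ and $\neg\mathbf{desc}$.

**Monadic datalog.** An $\mathrm{mDatalog}(\tau)$-query $Q=(\mathcal P,P)$ consists of a datalog program $\mathcal P$ and an intensional predicate $P$. All intensional predicates are unary, and all extensional ones are label predicates or belong to $\tau$. A *match* of a rule in a set of facts is an assignment of nodes to its variables that satisfies the body. As a *Boolean* query, $Q$ is true on $T$ if $P$ is derived at the root.

For a set $X$ of nodes containing the root, $T[X]$ denotes the induced substructure. It is a tree with respect to $<$, and it inherits all unary predicates from $T$. Since datalog is monotone:

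> (M) A Boolean query that is true on $T[X]$ is true on $T$.

**The binary view.** The *binary children* of a node in an ordered tree are its first child and its next sibling. The *binary height* is the largest number of nodes on a downward path in this view. By $F_v$ we denote the node set of the binary subtree at $v$. It consists of $v$, its right siblings, and their descendants. A nondeterministic unranked tree automaton (NTA, as in [2, 11]) translates in polynomial time into an ordinary nondeterministic automaton on the binary view, and we always use it in this form.

**The QCP.** The input consists of $\Sigma$ and two queries $Q_1,Q_2$. For Boolean queries, a *counterexample* is a tree on which $Q_1$ is true and $Q_2$ is false, and $Q_1\subseteq Q_2$ means that there is none. In the *QCP with respect to an NTA*, counterexamples must also be accepted by a given NTA. This covers ranked trees. It also covers unordered trees, which can be ordered arbitrarily.

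Containment of unary queries reduces to the Boolean case: add a marking bit to the labels, and let each query ask, using $\mathbf{desc}$, whether it selects some marked node. We therefore consider Boolean queries only. Our point of departure is the following.

**Theorem 2.1 ([10, 11]).** *On unordered trees, the QCP is EXPTIME-complete for $\mathrm{mDatalog}(\{\mathbf{child}\})$ and 2EXPTIME-complete for $\mathrm{mDatalog}(\{\mathbf{child},\mathbf{desc}\})$.*

## 3 EXPSPACE-hardness Without Local Axes

**Theorem 3.1.** *Let $R$ be a separating axis on unordered trees, or the axis $\prec$ on ordered trees. The QCP for Boolean $\mathrm{mDatalog}(\{\mathbf{desc},R\})$, with the alphabet as part of the input, is EXPSPACE-hard. This holds for unranked and for ranked trees, even if $Q_2$ is non-recursive.*

We reduce from a variant of the tiling games of [6]. A *look-back game* consists of numbers $k<n$ in unary, a finite set $D$ of tiles, a tile $d_0$, sets $F\subseteq D$ and $U\subseteq D\times(D\cup\{\bot\})$, and a non-empty set $\Delta(d,e)\subseteq D$ for each $(d,e)\in D\times(D\cup\{\bot\})$.

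After $d_0\cdots d_j$ has been played, let $e_j:=d_{j-2^k}$ if $j\ge 2^k$, and $e_j:=\bot$ otherwise. If $d_j\in F$, Eve wins. If not, and $j=2^n-1$, she loses. Otherwise a tile $d_{j+1}\in\Delta(d_j,e_j)$ is chosen, by Adam if $(d_j,e_j)\in U$ and by Eve if not. Appendix A gives the routine proof of the following.

**Lemma 3.2.** *Deciding whether Eve has a winning strategy in a look-back game is EXPSPACE-hard.*

We construct $Q_1$ and $Q_2$ that have a counterexample iff Eve has a winning strategy. We write $[\alpha](x)$ for $\mathbf{label}_\alpha(x)$. The intensional predicate $[\alpha,\alpha'](x)$ says that $x$ has one of the two labels. Conjunctions introduced by "$:=$" are abbreviations, whose inner variables are renamed at each use. By $j_i$ we denote bit $i$ of $j$, where $j_0$ is the least significant bit.

**Encoding a strategy.** Let $w_0:=a_{n-1}\cdots a_0$. For $0<j<2^n$ let $w_j:=b_i\,a_{i-1}\cdots a_0$, where $i$ is least with $j_i=1$. As in the ruler sequence, $w_j$ contains a letter of index $i$ iff $2^i$ divides $j$.

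A winning strategy $\sigma$ of Eve is encoded by the following tree $T_\sigma$.

- The root is labeled $\top$ and has a child labeled $p$.
- Each partial play $d_0\cdots d_j$ consistent with $\sigma$ has a *position node* labeled $(d_j,e_j)$. It lies below the position node of $d_0\cdots d_{j-1}$, or below the $p$-node if $j=0$. The two are connected by a path of fresh nodes whose labels spell $w_j$.
- This position node also has an *address path* below it, labeled $c_0^{j_0},\dots,c_{n-1}^{j_{n-1}},\mathit{end}$.

These are the *main nodes*. Those labeled $\top$, $p$, $a_i$, or $b_i$ are called *markers*. Each marker has exactly one main child. As an additional, leftmost subtree, it receives a copy of a gadget $\Gamma$ that uses new labels $\kappa,\lambda,\lambda',\mu$.

**The exclusion gadget.** The tree $\Gamma$ and a conjunction $\mathit{Ex}(o,u,v)$ are the only parts of the reduction that depend on $R$.

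*Case 1: $R$ is $\ne$ or strict comparability.* Here $\Gamma$ is empty and $\mathit{Ex}(o,u,v):=R(u,v)$.

*Case 2: $R$ is another separating axis.* Write $x\bowtie y$ for $R(x,y),R(y,x)$. For nodes with different labels, this means $x\parallel y$. Let $\Gamma:=\lambda(\lambda')$ and
$$\mathit{Ex}(o,u,v):=\ o<z,\ o<z',\ [\lambda](z),\ [\lambda'](z'),\ z\bowtie u,\ z'\bowtie v,\ z\bowtie z'.$$

*Case 3: $R$ is $\prec$.* Let $\Gamma$ be the ordered tree $\kappa(\mu,\lambda,\kappa(\mu),\lambda')$ and
$$\begin{aligned}\mathit{Ex}(o,u,v):=\ &o<z,\ o<z',\ [\lambda](z),\ [\lambda'](z'),\\ &o<x<x',\ [\kappa](x),\ [\mu](x'),\ x'\prec z\prec u,\ x\prec z'\prec v.\end{aligned}$$

**Lemma 3.3.** *Let $o$ be a marker of $T_\sigma$ whose main child $g$ is a marker.*

*(a) $\mathit{Ex}(o,g,g)$ is false.*

*(b) $\mathit{Ex}(o,g,v)$ and $\mathit{Ex}(o,v,g)$ are true for every main node $v>g$.*

*Furthermore, the following holds for all nodes $o,g,s,v$ of an arbitrary tree.*

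*(c) If $g<s<v$ and $s$ has no gadget label, then $\mathit{Ex}(o,g,s)$ implies $\mathit{Ex}(o,g,v)$, and $\mathit{Ex}(o,s,g)$ implies $\mathit{Ex}(o,v,g)$.*

*Proof.* Case 1 is immediate, so consider Cases 2 and 3.

(a) The nodes $z,z'$ would be below $o$ and incomparable with $g$, so they would lie in $o$'s copy of $\Gamma$. In Case 2 this gives $z<z'$, contradicting $z\bowtie z'$. In Case 3, $x'\prec z$ forces $x'$ to be the first $\mu$-node of this copy. Then $x$ is the root of the copy, contradicting $x\prec z'$.

(b) For $\mathit{Ex}(o,g,v)$, take $z$ from $o$'s copy and $z'$ from $g$'s copy. In Case 3, let $x$ be the root of $o$'s copy and $x'$ its first child. For $\mathit{Ex}(o,v,g)$, take $z$ from $g$'s copy and $z'$ from $o$'s copy. In Case 3, let $x$ be the inner $\kappa$-node of $o$'s copy and $x'$ its child.

(c) If a node is incomparable with $s$, or to the left of $s$, then the same holds with $v$ in place of $s$. ∎

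**Finding a position's own address.** The address paths of all later positions are also below a position node $s$, and $\mathbf{desc}$ does not distinguish them from the one that belongs to $s$. The markers solve this problem. Let $\mathit{Pos}(s)$ say that the label of $s$ is a pair. Let $\mathit{Own}(s,y)$ consist of the atoms
$$\mathit{Pos}(s),\quad [\mathit{end}](y),\quad [p](l_n),\quad l_0<s,$$
together with the following atoms for each $i<n$:
$$\begin{aligned}&l_{i+1}<l_i,\quad [a_i,b_i](l_i),\\ &l_{i+1}<t_i<y,\quad [a_i,c_i^0](t_i),\quad \mathit{Ex}(l_{i+1},l_i,t_i),\\ &s<u_i<y,\quad [c_i^0,c_i^1](u_i).\end{aligned}$$
The variables $l_i$ perform a binary search along the path to $y$. If bit $i$ of the address is 1, then $t_i$ finds no place on the address path. It must take the $a_i$-node, and so it pushes $l_i$ into the lower half.

**Lemma 3.4.** *In $T_\sigma$, $\mathit{Own}(s,y)$ holds iff $s$ is a position node and $y$ is the end of its address path.*

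*Proof.* Let $y$ end the address path of the position node $s^*$ of a play $d_0\cdots d_j$. On the path to $y$, let $m_i$ be the last marker of index $i$, and let $m_n$ be the $p$-node. Let $j'$ be the largest multiple of $2^{i+1}$ with $j'\le j$. The main child $g_i$ of $m_{i+1}$ is the $a_i$-node in $w_{j'}$.

If $j_i=0$, then $g_i$ is the only marker of index $i$ between $m_{i+1}$ and $y$, and $y$ has an ancestor labeled $c_i^0$. If $j_i=1$, there is exactly one further such marker, the $b_i$-node in $w_{j'+2^i}$, and $y$ has no ancestor labeled $c_i^0$.

Suppose that $\mathit{Own}(s,y)$ holds. We show $l_i=m_i$ by downward induction. This is clear for $i=n$. Let $l_{i+1}=m_{i+1}$. If $j_i=0$, the only candidate for $l_i$ is $g_i=m_i$. If $j_i=1$, then $t_i=g_i$. Lemma 3.3(a) gives $l_i\ne g_i$, so $l_i=m_i$. Finally, $s^*$ is the only position node between $m_0$ and $y$, so $s=s^*$.

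Conversely, for $s=s^*$ put $l_i:=m_i$ and take the $u_i$ from the address path. Put $t_i:=u_i$ if $j_i=0$, and $t_i:=g_i$ otherwise. The $\mathit{Ex}$-conditions hold by Lemma 3.3(b). ∎

**Comparing addresses.** Both programs contain, for $i<n$ and $\beta\in\{0,1\}$, the rule
$$\mathit{Bit}_i^\beta(s)\leftarrow \mathit{Own}(s,y),\ u<y,\ [c_i^\beta](u).$$
The gadget also lets us express a disjunction about two distant nodes:
$$\mathit{Or}_i^{\beta,\beta'}(y,y'):=\ [\top](o),\ o<u<y,\ o<v<y',\ [p,c_i^\beta](u),\ [p,c_i^{\beta'}](v),\ \mathit{Ex}(o,u,v).$$
For $h\le q<n$, let $\mathit{Add}_{h,q}(s,s')$ consist of $s<s'$, $\mathit{Own}(s,y)$, $\mathit{Own}(s',y')$, and

- $\mathit{Or}_i^{0,1}(y,y')$ and $\mathit{Or}_i^{1,0}(y,y')$ for all $i<h$ and all $i>q$,
- $\mathit{Bit}_i^1(s)$ and $\mathit{Bit}_i^0(s')$ for $h\le i<q$,
- $\mathit{Bit}_q^0(s)$ and $\mathit{Bit}_q^1(s')$.

**The queries.** The query predicate of $Q_2$ is defined by $\mathit{Reject}(x)\leftarrow x<y,\mathit{Bad}(y)$. Its program contains all instances of
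$$\begin{aligned}
&\text{(R1)}&\mathit{Bad}(u)&\leftarrow[\top](o),\ o<u,\ o<v,\ [p](u),\ [p](v),\ \mathit{Ex}(o,u,v)\\
&\text{(R2)}&\mathit{Bad}(s)&\leftarrow \mathit{Bit}_i^0(s),\ \mathit{Bit}_i^1(s)\\
&\text{(R3)}&\mathit{Bad}(s)&\leftarrow[(d,e)](s),\ \mathit{Bit}_k^0(s),\dots,\mathit{Bit}_{n-1}^0(s)&&\text{for }e\ne\bot\\
&\text{(R4)}&\mathit{Bad}(s')&\leftarrow \mathit{Add}_{k,q}(s,s'),\ [(d,e)](s),\ [(d',e')](s')&&\text{for }e'\ne d.
\end{aligned}$$
These rules never mark the root. Hence $Q_2$ is false iff none of them fires.

The program of $Q_1$ contains all instances of
$$\begin{aligned}
\mathit{Next}_d(s)&\leftarrow \mathit{Add}_{0,q}(s,s'),\ [(d,e)](s'),\ \mathit{Win}(s')\\
\mathit{Win}(s)&\leftarrow[(d,e)](s)&&\text{for }d\in F\\
\mathit{Win}(s)&\leftarrow[(d,e)](s),\ \mathit{Next}_{d'}(s)&&\text{for }(d,e)\notin U,\ d'\in\Delta(d,e)\\
\mathit{Win}(s)&\leftarrow[(d,e)](s),\ \textstyle\bigwedge_{d'\in\Delta(d,e)}\mathit{Next}_{d'}(s)&&\text{for }(d,e)\in U,
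\end{aligned}$$
and its query predicate is defined by
$$\begin{aligned}\mathit{Ans}(o)\leftarrow\ &[\top](o),\ [p](g),\ o<g<s,\ \mathit{Ex}(o,g,s),\ \mathit{Ex}(o,s,g),\\ &[(d_0,\bot)](s),\ \mathit{Bit}_0^0(s),\dots,\mathit{Bit}_{n-1}^0(s),\ \mathit{Win}(s).\end{aligned}$$
Both queries can be constructed in polynomial time, and $Q_2$ is non-recursive.

Consider any tree on which neither (R1) nor (R2) fires. Call $s$ *addressed* if $\mathit{Own}(s,y)$ holds for some $y$. Then for each $i$ exactly one of $\mathit{Bit}_i^0(s)$ and $\mathit{Bit}_i^1(s)$ holds. These bits define a number $\mathrm{ad}(s)<2^n$.

**Lemma 3.5.** *In such a tree the following holds.*

*(a) $\mathit{Add}_{h,q}(s,s')$ implies $\mathrm{ad}(s')=\mathrm{ad}(s)+2^h$.*

*(b) Let $o<g<s_0$ be labeled by $\top$, $p$, and a pair, and let $\mathit{Ex}(o,g,s_0)$ and $\mathit{Ex}(o,s_0,g)$ hold. If $s,s'$ are addressed, $s_0\le s<s'$, and $\mathrm{ad}(s')=\mathrm{ad}(s)+2^h$, then $\mathit{Add}_{h,q}(s,s')$ holds for some $q$.*

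*Proof.* Let $\mathit{Own}(s,y)$ and $\mathit{Own}(s',y')$ hold.

(a) In a match of $\mathit{Or}_i^{\beta,\beta'}(y,y')$, the nodes $u,v$ are not both labeled $p$, since (R1) does not fire. So $\mathit{Bit}_i^\beta(s)$ or $\mathit{Bit}_i^{\beta'}(s')$ holds. The two $\mathit{Or}$-conditions for index $i$ thus imply that the addresses agree in bit $i$. The other atoms describe the carry.

(b) If $\mathit{Bit}_i^\beta(s)$ holds, the node $u_i$ of $\mathit{Own}(s,y)$ is labeled $c_i^\beta$ and lies below $s_0$. By Lemma 3.3(c), $u:=u_i$ and $v:=g$ satisfy $\mathit{Or}_i^{\beta,\beta'}(y,y')$. The case that $\mathit{Bit}_i^{\beta'}(s')$ holds is symmetric. So both $\mathit{Or}$-conditions hold at every bit in which the addresses agree. Choose $q$ as the bit at which the carry stops. ∎

*Proof of Theorem 3.1.* Let $\sigma$ be a winning strategy. On $T_\sigma$, rule (R1) does not fire by Lemma 3.3(a). By Lemma 3.4, (R2) does not fire, and the position node of $d_0\cdots d_j$ has address $j$. Hence (R3) does not fire, and by Lemma 3.5(a) neither does (R4). By Lemmas 3.3(b) and 3.5(b), consecutive position nodes satisfy some $\mathit{Add}_{0,q}$. So $\mathit{Win}$ is derived bottom-up at all position nodes, and $\mathit{Ans}$ is derived at the root. Thus $T_\sigma$ is a counterexample.

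Conversely, take any counterexample, and let $o<g<s_0$ witness $\mathit{Ans}$. During a play $d_0\cdots d_j$, Eve maintains addressed nodes $s_0<\dots<s_j$. Each $s_i$ satisfies $\mathit{Win}$, has address $i$, and has $d_i$ as the first component of its label.

The second component at $s_j$ is then $e_j$. For $j<2^k$ this follows from (R3). Otherwise it follows from (R4) and Lemma 3.5(b), applied to $s_{j-2^k}$ and $s_j$.

If $d_j\notin F$, then $\mathit{Win}(s_j)$ was derived from $\mathit{Next}_{d'}(s_j)$ for some $d'\in\Delta(d_j,e_j)$, and for all of them if it is Adam's turn. By Lemma 3.5(a), each of these facts provides a suitable node $s_{j+1}$. In particular, $j+1<2^n$. So Eve can maintain her invariant and never loses.

For ranked trees, note that no node of $T_\sigma$ has more than $|D|+4$ children. Replace each label by one copy for each arity up to this bound, and define the old label predicates as unions. Then $T_\sigma$ becomes a ranked tree, and every ranked counterexample projects to an unranked one. ∎

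## 4 Membership in EXPSPACE for All Order Axes

We now show that Theorem 3.1 is as far as one can get.

**Theorem 4.1.** *Let $\tau$ consist of $\mathbf{root}$, $\mathbf{leaf}$, and all order axes on ordered trees. The QCP for $\mathrm{mDatalog}(\tau)$ with respect to an NTA belongs to EXPSPACE.*

Call a rule *simple* if its body has either only unary atoms on the head variable, or one further variable that is joined to the head variable by the only binary atom, a firstchild- or nextsibling-atom. The following two tools use standard methods and are proved in Appendix B.

**Lemma 4.2.** *Given two queries with simple rules, an NTA, and a number $H$ in unary, one can decide in polynomial space whether there is a counterexample of binary height at most $H$.*

**Lemma 4.3.** *Every $\mathrm{mDatalog}(\tau)$-query can be translated in exponential time into an equivalent query with simple rules.*

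It therefore suffices to prove the following.

**Lemma 4.4.** *If the NTA has $N$ states, a smallest counterexample has binary height at most $N\cdot 2^{O(\|Q_1\|)}$, where $\|Q_1\|$ is the size of $Q_1$.*

*Proof.* Let $T$ be a smallest counterexample, and fix an accepting run on it. Let $v$ be a non-root node. A node outside $F_v$ is in the same basic relation ($<$, $\prec$, or $\succ$) to all nodes of $F_v$. We call this relation its *side*.

For $v'\in F_v\setminus\{v\}$, the *cut* at $(v,v')$ is the tree $T'$ in which the binary subtree at $v'$ replaces the one at $v$. It is an induced $\tau$-substructure of $T$, so $Q_2$ is false on $T'$ by (M). If $v$ and $v'$ have the same state, the NTA accepts $T'$. We need a condition under which $Q_1$ stays true.

Let $I_t$ be the set of facts obtained on $T$ after $t$ rounds of $Q_1$'s program. We define two kinds of times, with $\min\emptyset=\infty$.

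- Let $\alpha=(r,S)$, where $S$ is a set of variables of a rule $r$. Then $\mathrm{in}_v(\alpha)$ is the least $t$ such that some assignment $S\to F_v$ satisfies, in $I_t$, all body atoms with variables in $S$ only.
- Let $\beta=(r,S,\eta)$, where $\eta$ prescribes a side for each variable of $r$ outside $S$. Then $\mathrm{out}_v(\beta)$ is the least $t$ such that these variables can be assigned nodes outside $F_v$, with the prescribed sides, satisfying in $I_t$ all body atoms among them.

The *profile* of $v$ consists of the three sets
$$\{\alpha:\mathrm{in}_v(\alpha)<\infty\},\qquad\{\beta:\mathrm{out}_v(\beta)=\infty\},\qquad\{(\alpha,\beta):\mathrm{in}_v(\alpha)<\mathrm{out}_v(\beta)\}.$$
Down a binary path, $\mathrm{in}_v$ never decreases and $\mathrm{out}_v$ never increases. So all three sets can only shrink, and only $2^{O(\|Q_1\|)}$ profiles occur on the path. By minimality of $T$, the lemma follows from the next claim.

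*Claim. If $v$ and $v'$ have the same profile, then $Q_1$ is true on the cut $T'$.*

Let $J$ be the set of facts derivable on $T'$. Let $a$ be the least $t$ for which $I_t\setminus J$ contains a unary fact at a node outside $F_v$. Define $b$ likewise for the nodes in $F_{v'}$. Both are at least 1. We show that both are infinite.

Suppose $a<\infty$. The missing fact is derived by a match in $I_{a-1}$, whose part outside $F_v$ uses only facts of $J$. Its part inside $F_v$ yields an $\alpha$ with $\mathrm{in}_v(\alpha)<a$. The profiles agree, so $\mathrm{in}_{v'}(\alpha)$ is finite. If it were smaller than $b$, we could replace this part by an assignment into $F_{v'}$ that uses only facts of $J$. Atoms between the two parts depend only on the sides, so the missing fact would be derivable on $T'$. Hence
$$\mathrm{in}_v(\alpha)<a\quad\text{and}\quad b\le \mathrm{in}_{v'}(\alpha)<\infty.$$

Suppose $b<\infty$. Now split the match of the missing fact at $F_{v'}$, and try to replace its outer part by an assignment outside $F_v$ with the same sides. The same argument yields a $\beta$ with
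$$\mathrm{out}_{v'}(\beta)<b\quad\text{and}\quad a\le\mathrm{out}_v(\beta)<\infty.$$

So if one of $a,b$ is finite, both are. Then $\mathrm{in}_v(\alpha)<\mathrm{out}_v(\beta)$, but $\mathrm{out}_{v'}(\beta)<\mathrm{in}_{v'}(\alpha)$. This contradicts the equality of the profiles. The claim, the lemma, and Theorem 4.1 follow. ∎

## 5 PSPACE-completeness for Plain Axes

The second axis in Theorem 3.1 cannot be omitted.

**Theorem 5.1.** *Let $\tau$ consist of $\mathbf{root}$, $\mathbf{leaf}$, and the plain axes. The QCP for $\mathrm{mDatalog}(\tau)$ with respect to an NTA belongs to PSPACE. Without an NTA, it is PSPACE-hard already for non-recursive Boolean $\mathrm{mDatalog}(\{\mathbf{desc}\})$-queries over a fixed alphabet, on unranked and on ranked trees.*

We first bring the rules into a convenient form. All plain axes can be expressed by $<$ and $\le$. In particular, $x$ and $y$ are comparable iff $x\le z$ and $y\le z$ for some $z$. To each rule we add a variable that is $\le$ all others. We view the atoms $u<u'$ and $u\le u'$ as edges from $u$ to $u'$. A rule with a directed cycle through a strict atom is deleted, and all other directed cycles are contracted.

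Every body is now a connected directed acyclic graph. We rename variables so that different rules share none, and let $m$ be the total number of variables. There are at most $m$ rules.

The next two lemmas concern Boolean queries of this form, on trees with arbitrary unary extensional predicates. They are proved in Appendix C.

**Lemma 5.2.** *Let $Q$ be true on $T$, and let $\pi$ be a root-to-leaf path. Then $Q$ is true on $T[X]$ for a set $X$ that consists of all nodes outside $\pi$ and at most $6m^5$ nodes of $\pi$, including the root.*

**Lemma 5.3.** *Given $Q$ and a number $H$ in unary, one can construct in polynomial time a query $Q^H$ that agrees with $Q$ on all trees with at most $H$ levels, and in which each rule inspects only the head node and either its parent or one of its children.*

*Proof of Theorem 5.1.* Let $T$ be a smallest counterexample. Let $X$ be a smallest set containing the root such that $Q_1$ is true on $T[X]$. By Lemma 5.2, $T[X]$ has at most $H:=6m^5$ levels.

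Let $K$ be the number of intensional predicates of $Q_1^H$. Then no node $v$ of $T[X]$ has more than $K$ children. Indeed, fix a first derivation for each fact. The rule applications for the facts at $v$ inspect at most $K$ children. The subtree of any other child could be deleted without losing a fact at a remaining node.

For a non-root node $v$ of $T$, let $x_v$ be its lowest proper ancestor in $X$. The set $X\cap F_v$ is a union of subtrees of $T[X]$ rooted at children of $x_v$. Down a binary path of $T$, this set shrinks and $x_v$ takes at most $H$ values. So $X\cap F_v$ takes at most $H(K+1)$ values.

If two non-root nodes of the path agreed in this set and in their state, the cut at these nodes would retain $X$. By (M), it would be a smaller counterexample. So for an NTA with $N$ states, $T$ has binary height at most $H':=1+NH(K+1)$.

Trees of binary height at most $H'$ have at most $H'$ levels. We may therefore replace $Q_1,Q_2$ by $Q_1^{H'},Q_2^{H'}$. A step to the parent or to a child is expressible by simple rules that walk along the siblings [12]. Lemma 4.2 now gives the upper bound.

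For hardness we use the usual encoding of quantified Boolean formulas by trees (cf. [14]). Let the variables be $X_1,\dots,X_n$, quantified in this order, and let the matrix be in conjunctive normal form. Let $\Sigma=\{0,1\}$. The query predicate of $Q_1$ is $E_0$. The predicate $E_n$ holds everywhere, and we use the rules
$$\begin{aligned}E_{i-1}(x)&\leftarrow x<y,\ E_i(y)&&\text{if $X_i$ is existential,}\\ E_{i-1}(x)&\leftarrow x<y,\ x<y',\ [0](y),\ [1](y'),\ E_i(y),\ E_i(y')&&\text{if $X_i$ is universal.}\end{aligned}$$
For each clause, $Q_2$ has a rule that asks for a chain $x<y_1<\dots<y_n$ in which the labels of the $y_i$ falsify the clause.

If the formula is true, the tree of a winning strategy for the existential player is a counterexample. Conversely, in any counterexample, the derivation of $E_0$ yields a strategy. Its plays are chains below the root, so they falsify no clause. For ranked trees, annotate the labels with arities as in Section 3. ∎

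## 6 Final Remarks

Theorems 3.1, 4.1, and 5.1 combine into the following classification.

**Corollary 6.1.** *Let $\tau$ consist of $\mathbf{desc}$, any further order axes on unordered trees, and possibly $\mathbf{root}$ and $\mathbf{leaf}$. Let the alphabet be part of the input. On ranked and on unranked unordered trees, the QCP for $\mathrm{mDatalog}(\tau)$ is PSPACE-complete if all axes in $\tau$ are plain, and EXPSPACE-complete otherwise. On ordered trees, it is EXPSPACE-complete for every set of order axes that contains $\mathbf{desc}$ and $\prec$.*

The same bounds hold for equivalence, since $Q_1\subseteq Q_2$ iff the union of $Q_1$ and $Q_2$ is equivalent to $Q_2$. Table 1 compares the results with the earlier ones.

**Table 1.** The QCP for monadic datalog on finite labeled trees, with the alphabet as part of the input.

| Axes | Trees | Complete for | Source |
|---|---|---|---|
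| descendant and plain axes | unordered | PSPACE | Theorem 5.1 |
| child | unordered | EXPTIME | [10] |
| descendant and a separating axis | unordered | EXPSPACE | Theorems 3.1, 4.1 |
| descendant, following | ordered | EXPSPACE | Theorems 3.1, 4.1 |
| descendant, child | unordered | 2EXPTIME | [10, 11] |

We leave two questions open. The reduction in Section 3 uses polynomially many labels, and we do not know whether it can be done over a fixed alphabet. Also, we have not classified all sets of order axes on ordered trees. For *descendant* with the document order, for example, our results give only PSPACE-hardness and membership in EXPSPACE.

# APPENDIX

## A Hardness of Look-Back Games

**Proof of Lemma 3.2.** Alternating exponential time equals EXPSPACE [4]. So consider a one-tape alternating machine that halts on input $w$ in fewer than $2^k$ steps, where $k$ is polynomial in $|w|$ and $2^k>|w|$. We may assume that the head never leaves the tape on the left, that branching steps change only the state, and that halting configurations repeat forever.

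Write a configuration as $\#$ followed by $2^k+1$ cells, with the state attached to the scanned cell. Its length is $\ell:=2^k+2$. A computation is then a sequence $\gamma_0\gamma_1\cdots$, which we extend by dummy symbols at negative indices. For $j+1\ge\ell$, the possible values of $\gamma_{j+1}$ are determined by the window $(\gamma_{j-\ell},\gamma_{j+1-\ell},\gamma_{j+2-\ell})$. There is a choice only if the middle symbol carries a branching state.

We use the tiles $d_j=(\gamma_{j-2},\gamma_{j-1},\gamma_j,\min\{j,|w|+1\})$. Then $e_j=d_{j-2^k}$ contains exactly this window. Position $j+1$ belongs to the initial configuration iff $e_j=\bot$ or the middle symbol of the window is a dummy. In that case the counter in $d_j$ determines $\gamma_{j+1}$. This defines $\Delta$, which is arbitrary on pairs that cannot occur.

Let $U$ contain the pairs in which the middle symbol of the window carries a universal state. Let $F$ contain the tiles in which $\gamma_j$ carries the accepting state. With $n:=2k+2$ there is room for $2^k$ configurations. So Eve has a winning strategy iff the machine accepts $w$. ∎

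## B Simple Rules

**Proof of Lemma 4.2.** We guess derivations locally, as in the translation of two-way into one-way automata [7, 15]. The procedure runs in alternating polynomial time, which equals PSPACE [4].

A *description* of a node specifies its label, which binary children it has, a state of the NTA, and a set of intensional facts for each of the two programs. We start by guessing a description of the root. It must have an accepting state and no next sibling, and it must contain the query predicate of $Q_1$ but not that of $Q_2$.

At a node $v$, we hold the descriptions of $v$ and of its binary parent, the kind of edge between them, and a linear order on their $Q_1$-facts. We guess descriptions of the binary children and extend the order to their $Q_1$-facts. Then we check that

- the NTA's transition at $v$ is legal,
- each $Q_1$-fact at $v$ follows by one rule from extensional facts and earlier guessed facts, and
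- each $Q_2$-fact at $v$ that follows by one rule from extensional and guessed facts has been guessed.

We branch universally to the binary children, and reject if the path exceeds $H$ nodes.

Given a counterexample of binary height at most $H$, we succeed by guessing the derivable facts in their order of derivation.

Conversely, an accepting computation describes a tree accepted by the NTA. The guessed $Q_2$-facts are closed under the rules, so $Q_2$ is false. Two linear orders that agree on their common elements have a common linear extension. Hence the local orders can be merged, top-down, into a single order. By induction along it, all guessed $Q_1$-facts are derivable. ∎

**Proof of Lemma 4.3.** This is a variant of the acyclic rewriting of [13]. Close the image of an assignment to $m$ variables under lowest common ancestors in the binary view. This gives a binary tree with fewer than $2m$ nodes. For each of its edges $(x,y)$, record whether $y$ lies in the binary subtree at the first child or at the next sibling of $x$. Call this tree, together with the placement of the variables, a *shape*. There are $2^{O(m\log m)}$ shapes.

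A shape determines all basic relations among its nodes. Indeed, if $y$ lies on the first-child side of $x$ and $y'$ on its next-sibling side, then $x<y$, $x\prec y'$, and $y\prec y'$.

Replace each rule by one rule for every shape that satisfies its binary atoms. The new body has a variable for each node of the shape, the original unary atoms, and the recorded condition for each edge. It is tree-shaped, so we can eliminate its leaves one at a time towards the head variable, using new unary predicates. Each edge condition is one step followed by a walk in the binary view. In either direction, it can be evaluated by a constant number of simple rules. ∎

## C Rules with Plain Axes

Write a rule $r$ as $P_r(x_r)\leftarrow B_r$. For every variable $u$ we introduce a predicate $A_u$, defined along the acyclic body:

> (1) $A_u(v)$ holds if $v$ satisfies the unary atoms of $u$ and, for each atom $u'<u$ (respectively $u'\le u$), some node $v'<v$ (respectively $v'\le v$) satisfies $A_{u'}$.

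Every match $h$ has $h(u)\in A_u$. For a root-to-leaf path $\pi$, let $g_u$ be the topmost node of $\pi$ in $A_u$, if there is one.

**Lifting.** *Let $h$ be a match, and let $Y$ be a set of its variables that is closed under predecessors, with $h(Y)\subseteq\pi$. Moving every $u\in Y$ to $g_u$ yields a match.*

Indeed, the atoms within $Y$ hold by (1). Atoms leaving $Y$ stay true because $g_u\le h(u)$. No atom enters $Y$.

### C.1 Proof of Lemma 5.2

**A normal form.** We replace the program by the rules (1) and, for each $r$, the following rules with a new predicate $W_r$:

> (2) $P_r(v)$ holds if $A_{x_r}(v)$ and $W_r(v)$ hold.
>
> (3) $W_r(v)$ holds if $v\le h(x_r)$ for some match $h$ of $B_r$.

On every tree, the new program derives the same facts for the original predicates. A match with $h(x_r)=v$ gives both premises of (2). Conversely, let $A_{x_r}(v)$ hold and let $v\le h(x_r)$. On a path through $h(x_r)$, lift all other variables from which $x_r$ is reachable, and then move $x_r$ to $v$. Atoms entering $x_r$ hold by $A_{x_r}(v)$, and atoms leaving $x_r$ stay true. So there is a match that sends $x_r$ to $v$.

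We evaluate the new program on $T$ in stages. Let $J_0$ be the closure of the extensional facts under (1) and (2). To obtain $J_{t+1}$, apply (3) to all matches in $J_t$ and close under (1) and (2) again. In each $J_t$, a fact $W_r(v)$ implies $W_r$ at all ancestors of $v$.

Let $S_t(v)$ be the set of variables $u$ such that $A_u$ holds in $J_t$ at a proper ancestor of $v$. Rules (1) and (2) show:

> (∗) The unary facts of $J_t$ at $v$ are obtained by a fixed monotone closure operation from the extensional unary facts at $v$, the $W$-facts at $v$, and $S_t(v)$. This operation is sound on every tree.

**The topmost nodes change rarely.** Let $g_u^t$ be the topmost node of $\pi$ that satisfies $A_u$ in $J_t$. Once defined, it can only move upwards as $t$ grows. Hence the set
$$\Phi_t:=\{(u,r):g_u^t\text{ is defined and }W_r(g_u^t)\in J_t\}$$
can only grow. We claim that it grows strictly whenever some $g_u^t$ changes or becomes defined.

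Among the variables that change from stage $t$ to stage $t+1$, choose $u$ such that $v:=g_u^{t+1}$ is topmost. Then $S_{t+1}(v)=S_t(v)$, while $A_u(v)\in J_{t+1}\setminus J_t$. By (∗), some $W_r(v)$ belongs to $J_{t+1}\setminus J_t$. If $g_u^t$ is defined, it lies below $v$, so $W_r(g_u^t)\notin J_t$. In either case $(u,r)\in\Phi_{t+1}\setminus\Phi_t$.

So changes occur at no more than $m^2$ stages. Let $G$ consist of the root and all nodes $g_u^t$. Then $|G|\le 1+m(m^2+1)\le 3m^3$. Call a node *basic* if it lies in $G$ or outside $\pi$.

**The set $X$.** Call $t\ge1$ *critical* if $J_t\setminus J_{t-1}$ contains a $W$-fact at a node of $G$. There are at most $m|G|$ critical stages. For each critical $t$, and each $r$ such that $W_r$ holds somewhere on $\pi$ in $J_t$, let

- $z_{t,r}$ be the lowest node of $\pi$ with $W_r(z_{t,r})\in J_t$,
- $s_{t,r}\le t$ be the first stage that contains this fact, and
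- $h_{t,r}$ be a match of $B_r$ in $J_{s_{t,r}-1}$ with $z_{t,r}\le h_{t,r}(x_r)$.

The variables that $h_{t,r}$ maps to $\pi$, other than $x_r$ and those reachable from it, are closed under predecessors. We lift them. Afterwards, every non-basic node $y$ in the image of $h_{t,r}$ satisfies $y\ge z_{t,r}$.

Let $X$ consist of the basic nodes and the images of all $h_{t,r}$. Each critical stage contributes at most $m$ nodes, so $|X\cap\pi|\le|G|(1+m^2)\le 6m^5$.

**Correctness.** Let $J'$ be the set of facts derivable on $T[X]$. We prove by induction on $t$:

> $(\mathrm C_t)$ All unary facts of $J_t$ at basic nodes belong to $J'$.

Since the root is basic, this proves the lemma. Note that for every node $v$, each $u\in S_t(v)$ is witnessed by a basic proper ancestor of $v$, because a witness on $\pi$ can be replaced by $g_u^t$. Together with (∗), this has two consequences.

- (i) To prove $(\mathrm C_t)$, it suffices to treat the $W$-facts. The other facts follow by induction on the depth of the node.
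- (ii) Suppose that $(\mathrm C_t)$ holds and $y\in X$. If the $W$-facts of $J_t$ at $y$ belong to $J'$, then so do all unary facts of $J_t$ at $y$.

As $J_0$ has no $W$-facts, (i) gives $(\mathrm C_0)$. Assume $(\mathrm C_{t-1})$, and let $W_r(v)\in J_t\setminus J_{t-1}$ for a basic node $v$.

If $v\notin\pi$, take a match $h$ in $J_{t-1}$ with $v\le h(x_r)$. Then $h(x_r)\notin\pi$. Lifting all variables mapped to $\pi$ gives a match on basic nodes with the same head. By $(\mathrm C_{t-1})$ it is a match in $J'$, so $W_r(v)\in J'$.

If $v\in G$, then $t$ is critical and $v\le z_{t,r}$. It suffices to show that, for this $t$, all the $h_{t,r}$ are matches in $J'$. We treat the rules in order of decreasing depth of $z_{t,r}$, and for equal depth in order of increasing $s_{t,r}$.

Let $s:=s_{t,r}$, and let $y$ be in the image of $h_{t,r}$. We must show that the unary facts of $J_{s-1}$ at $y$ belong to $J'$. For basic $y$, this follows from $(\mathrm C_{t-1})$. Otherwise $y\in\pi$ and $y\ge z_{t,r}$, and by (ii) it suffices to consider a fact $W_{r'}(y)\in J_{s-1}$. Then
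$$z_{t,r}\le y\le z_{t,r'}.$$
If $z_{t,r'}=z_{t,r}$, then $y=z_{t,r'}$ and so $s_{t,r'}<s$. In either case, $r'$ has been treated before $r$. Thus $h_{t,r'}$ is a match in $J'$, and it yields $W_{r'}(y)\in J'$. ∎

### C.2 Proof of Lemma 5.3

We show that polynomially many rounds of arc-consistency (cf. [13]) suffice once the depth of the head is fixed.

Fix a rule with head variable $x$ and a depth $d<H$. Add a unary atom saying that $x$ has depth $d$. This is definable from $\mathbf{root}$ and $\mathbf{child}$. Define the $A_u$ for this extended body, and put $D_u^0:=A_u$. Let $D_u^{i+1}$ contain those $v\in D_u^i$ for which each binary atom between $u$ and a variable $u'$ is satisfied by $v$ and some node of $D_{u'}^i$. Every match $h$ has $h(u)\in D_u^i$ for all $i$.

For the converse, let $S(w)$ be the set of variables $u$ for which $A_u$ contains a proper ancestor of $w$.

*Claim. Suppose that the subtree at $w$ has at most $\ell$ levels. Let $C$ be a connected component of the body after deleting $S(w)$. If $u\in C$ and the subtree contains a node $y\in D_u^{m\ell}$, then the atoms within $C$ have a match in the subtree. If $u=x$, it can be chosen to send $x$ to $y$.*

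We use induction on $\ell$. Starting from $u$ and $y$, follow the atoms of $C$ and choose supporting nodes. Each new node is comparable with a node of the subtree. It is not a proper ancestor of $w$, since $C\cap S(w)=\emptyset$. Hence every $u'\in C$ obtains a node $y_{u'}\in D_{u'}^{m(\ell-1)}$ in the subtree, where $y_u=y$.

Let $M:=\{u'\in C:w\in A_{u'}\}$. Consider an atom from $u''\in C$ to $u'\in M$. Since $u''\notin S(w)$, (1) shows that the atom is non-strict and that $u''\in M$. So mapping $M$ to $w$ satisfies the atoms within $M$, and no atom leads from $C\setminus M$ to $M$. If $\ell=1$, then $M=C$ and we are done.

Let $C'$ be a component of $C\setminus M$. Pick $u'\in C'$, taking $u'=u$ if possible. As $y_{u'}\ne w$, this node lies in the subtree of a child $w'$ of $w$. The set $C'$ is a component of the body after deleting $S(w')$, so by induction it has a match in that subtree. All atoms from $M$ to $C'$ then hold. Together, these assignments match $C$.

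Finally, let $u=x$. If $x\notin M$, the induction sends $x$ to $y$. If $x\in M$, then $w$ and $y$ both have depth $d$, so $y=w$. This proves the claim.

At the root, $S(w)$ is empty and $C$ is the whole body. Hence $D_x^{mH}$ is exactly the set of nodes of depth $d$ to which some match sends $x$. This holds for every interpretation of the intensional predicates.

We may therefore replace the rule by the rules $P_r(x)\leftarrow D_x^{mH}(x)$, one for each $d<H$, together with the definitions of the polynomially many auxiliary predicates. Apart from the depth predicates, these definitions only combine unary atoms and ask whether some ancestor or descendant satisfies a unary predicate. Such tests are computed by recursion over single steps to the parent or to a child. ∎
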